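\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oq}{\overline{q}}

\title{Hardness and Approximability of Dimension Reduction\\
on the Probability Simplex: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution $p$ with $n$ components can be shortened to one with
$m<n$ components by adding its entries in groups. Bruno studied the problem of
choosing the groups so that the resulting distribution $q$ minimizes the
Kullback--Leibler divergence $D(q\Vert p)$. He showed that it is strongly NP-hard
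and gave a bin packing algorithm with an additive error below one bit. We obtain
the same guarantee, in the same time, with a simpler algorithm and a proof of a
few lines. The algorithm keeps the ratios $q_j/p_j$ within $1$ of each other, and
the smallest ratio bounds the optimum from below. One more inequality shows that
its additive error is below $0.0861$ bits and that its approximation factor is at
most $\ln 4<1.387$. We also give a short form of Bruno's hardness reduction.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Dimension reduction} replaces an object having many coordinates with a
similar object having few. For a probability distribution, a natural way to do
this is to merge outcomes. The shorter distribution is then called an
\emph{aggregation} of the original one.

Which aggregation is best depends on how similarity is measured. In \cite{V12},
Vidyasagar uses a metric based on couplings, shows that the best aggregation is
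the one of maximum entropy, and approaches the problem through bin packing. In
\cite{CGV}, Cicalese et al.\ approximate this maximum entropy within $0.08608$
bits, using the fact that the masses created by Huffman merges stay within a
factor of two of the smallest mass. In \cite{Bruno}, Bruno measures similarity by
relative entropy. He proves that finding the closest $m$-dimensional aggregation
of an $n$-dimensional distribution $p$ is strongly NP-hard, and he gives an
$O(n\log m)$-time algorithm whose output has divergence less than $OPT+1$, where
$OPT$ is the optimal value. He leaves open a better additive guarantee and a
multiplicative one.

The approximation theorem of \cite{Bruno} rests on three lemmas. The first
identifies an ideal target distribution. The second shows that First-Fit, run on
bins obtained by enlarging the components of the target, never fails and ends
close to the target. The third splits the divergence from $p$ into two
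divergences involving the target.

In this paper, we prove the bound $OPT+1$ without a target distribution, bin
capacities, or a feasibility argument. We start from the $m$ largest components of
$p$ and add each remaining one where the ratio $q_j/p_j$ is smallest. All ratios
then lie between their minimum $r$ and $r+1\le 2r$, so
\[
\log r\;\le\; OPT\;\le\; D(q\Vert p)\;<\;\log r+1 .
\]
The same invariant gives the bounds $OPT+0.0861$ and $(\ln 4)\,OPT$, which answer
the two questions above. The change of algorithm also ensures that the output has
$m$ positive components, as the problem requires. First-Fit does not always do
so; Remark~\ref{rem:ff} gives an example and reproves the divergence bound for
that algorithm.

The ingredients are classical. Our rule is a weighted form of Graham's list
scheduling \cite{Graham}, in which loads differ by at most one job, and it is
analogous to Adams's method of apportionment \cite{BY}. The fact that a late
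component of $p$ is no larger than any of the first $m$ is also what makes the
packing in \cite{Bruno} work. Passing from a factor of two to the constant
$0.0861$ is an idea used in \cite{CGV} for the entropy; see \cite{Binette} for
general bounds on relative entropy under bounded likelihood ratios. In \cite{CW},
Choi and Wang combine an unweighted greedy partition with a chord bound, as in
our Corollary~\ref{cor}, for inverse-power costs. Our contribution is to balance
the ratios $q_j/p_j$ and to let the output certify its own quality.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hard} shortens the
hardness proof. Section~\ref{sec:approx}, which is independent of it, contains the
new proof of the approximation theorem.

\section{Statement of the Problem and Mathematical Preliminaries}\label{sec:prelim}

We use the definitions of \cite{Bruno}. Write $\cP_n$ for the set of probability
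distributions $p=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n>0$. For $m<n$, the set
$\cA_m(p)$ of \emph{aggregations} of $p$ consists of the $q\in\cP_m$ of the form
$q_j=\sum_{i\in\Pi_j}p_i$, where $(\Pi_1,\dots,\Pi_m)$ is a partition of
$\{1,\dots,n\}$. For any distribution $q$ with $m$ components, ordered or not, put
\[
D(q\Vert p)=\sum_{j=1}^m q_j\log\frac{q_j}{p_j}.
\]
Here $\log$ is the binary logarithm and $0\log 0=0$.

\begin{Problem}\label{prob}
On input $p\in\cP_n$ and $m<n$, compute an aggregation $q^*$ attaining
\[
OPT=\min_{q\in\cA_m(p)}D(q\Vert p).
\]
\end{Problem}

We need two textbook facts.

\emph{Gibbs' inequality} \cite[Thm.~2.6.3]{CT}. If $q$ and $q'$ are distributions
with the same number of components, then $D(q'\Vert q)\ge0$, with equality if and
only if $q'=q$.

\emph{Rearrangement.} Sorting $q$ in non-increasing order does not increase
$D(q\Vert p)$. Indeed, if $j<k$ and $q_j<q_k$, exchanging these two entries lowers
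the divergence by $(q_k-q_j)\log(p_j/p_k)\ge0$.

\section{Hardness}\label{sec:hard}

The following problem is strongly NP-complete \cite{GJ}.

\smallskip
\textsc{3-Partition}: The input consists of positive integers $a_1,\dots,a_{3m}$
and $T$, with $\sum_i a_i=mT$. Can the $a_i$ be split into $m$ triples, each of
sum $T$?
\smallskip

The reduction below is that of \cite[Thm.~1]{Bruno}, with smaller constants and a
shorter verification.

\begin{Theorem}\label{th:hard}
\textsc{3-Partition} reduces in polynomial time to Problem~\ref{prob}, and
Problem~\ref{prob} is strongly NP-hard.
\end{Theorem}

\begin{proof}
If some $a_i$ exceeds $T$ the answer is \textsc{No}, so assume
$T\ge a_1\ge\dots\ge a_{3m}$. Set
\[
p=\frac{1}{9mT}\bigl(\underbrace{5T,\dots,5T}_{m\text{ times}},\;
a_1+T,\dots,a_{3m}+T\bigr)\in\cP_{4m},
\]
and let $u\in\cP_m$ be uniform. Every $q\in\cP_m$ satisfies
$D(q\Vert p)=D(q\Vert u)+\log(9/5)$. By Gibbs' inequality, $q^*=u$ if and only if
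$u\in\cA_m(p)$, that is, if and only if the $4m$ integers above can be split into
$m$ groups of sum $9T$.

A solution of \textsc{3-Partition} gives such a split: join one copy of $5T$ to
each shifted triple. Conversely, in such a split no group holds two copies of
$5T$, so each holds exactly one. The other members of a group exceed $T$ and add
up to $4T$, so there are at most three of them. As there are $3m$ in all, each
group has exactly three, and the corresponding $a_i$ add up to $T$.

All integers in the construction are at most $9mT$, so the hardness is strong.
\end{proof}

\section{Approximation}\label{sec:approx}

The divergence $D(q\Vert p)$ is an average of the logarithms of the ratios
$q_j/p_j$. Algorithm~\ref{alg} keeps these ratios level by always raising the
lowest one.

\medskip
\begin{algorithm}[H]
\caption{MinRatio}\label{alg}
1. Set $q=(p_1,\dots,p_m)$.\\
2. For $i=m+1,\dots,n$: add $p_i$ to $q_j$, where $j$ is the first index
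minimizing $q_j/p_j$.\\
3. Output $\oq$, the vector $q$ sorted in non-increasing order.
\end{algorithm}
\medskip

By construction, $\oq\in\cA_m(p)$. With the ratios stored in a heap, the algorithm
uses $O(n\log m)$ arithmetic operations and comparisons (the case $m=1$ being
trivial). We can now prove the main result.

\begin{Theorem}\label{th:main}
For every $p\in\cP_n$ and $m<n$, the output $\oq\in\cA_m(p)$ of MinRatio satisfies
\[
D(\oq\Vert p)<OPT+1 .
\]
\end{Theorem}

\begin{proof}
Let $r=\min_j q_j/p_j$. Throughout step 2,
\begin{equation}\label{eq:inv}
1\le r\le \frac{q_j}{p_j}\le r+1\qquad\text{for } j=1,\dots,m .
\end{equation}
Indeed, all ratios start at $1$, and $r$ never decreases. An iteration changes a
single ratio, from $r$ to $r+p_i/p_j$, and $p_i\le p_j$ because $j\le m<i$.

Now take the final values of $q$ and $r$. By Gibbs' inequality,
\[
OPT=D(q^*\Vert q)+\sum_{j=1}^m q^*_j\log\frac{q_j}{p_j}\;\ge\;\log r .
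\]
By \eqref{eq:inv} all ratios are at most $2r$, and one of them equals $r$. Hence,
by rearrangement,
\[
D(\oq\Vert p)\le\sum_{j=1}^m q_j\log\frac{q_j}{p_j}<\log(2r)\le OPT+1 .\qedhere
\]
\end{proof}

Nothing else is needed for the one-bit guarantee. To sharpen it, put
$S=\sum_{j=1}^m p_j$. Gibbs' inequality, applied to $q^*$ and
$(p_1/S,\dots,p_m/S)$, gives the lower bound used in \cite{Bruno}:
\begin{equation}\label{eq:lb}
OPT\ge\log\frac1S .
\end{equation}

\begin{Corollary}\label{cor}
Let $\alpha=\log\frac{2}{e\ln2}<0.0861$. For every $p\in\cP_n$ and $m<n$, the
output of MinRatio satisfies
\[
D(\oq\Vert p)\le OPT+\alpha
\qquad\text{and}\qquad
D(\oq\Vert p)\le(\ln4)\,OPT .
\]
\end{Corollary}

\begin{proof}
Take the final $q$ and $r$. By \eqref{eq:inv}, the numbers $x_j=q_j/(rp_j)$ lie in
$[1,2]$. On this interval the convex function $x\log x$ is at most its chord
$2(x-1)$. Writing $t=rS$, we get
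\[
D(\oq\Vert p)\le\log r+\sum_{j=1}^m rp_j\,x_j\log x_j
\le\log r+2\sum_{j=1}^m(q_j-rp_j)=\log r+2(1-t).
\]
The last expression equals $\log(1/S)+\log t+2(1-t)$. The concave function
$\log t+2(1-t)$ attains its maximum $\alpha$ at $t=1/\ln4$, so \eqref{eq:lb} gives
the first bound. For the second, $\log r\ge0$ and $1-t\le\ln(1/t)$ give
\[
\log r+2(1-t)\le(\ln4)\Bigl(\log r+\log\frac1t\Bigr)
=(\ln4)\log\frac1S\le(\ln4)\,OPT .\qedhere
\]
\end{proof}

\begin{Remark}\label{rem:ff}
Theorem~2 of \cite{Bruno} is stated for the First-Fit algorithm GreedyApprox. In
terms of ratios, it starts from $q=0$ and, for $i=1,\dots,n$, adds $p_i$ to the
first $q_j$ for which $q_j/p_j$ stays below $1+1/S$. Its output need not belong to
$\cP_m$: for $p=(\frac14,\frac14,\frac14,\frac14)$ and $m=3$ it is
$(\frac12,\frac12,0)$.

The divergence bound claimed there is nevertheless correct, and we restate Bruno's
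argument in these terms for completeness. If $i\le m$, one of $q_1,\dots,q_i$ is
still zero, and adding $p_i$ makes its ratio at most $1$. If $i>m$, the mass placed
so far is less than $1$, so the smallest ratio is below $1/S$, and adding $p_i$
raises it by at most $1$. Thus every $p_i$ is placed, and all final ratios are
below $1+1/S<2/S$. By \eqref{eq:lb}, $D(q\Vert p)<\log(2/S)\le OPT+1$.
\end{Remark}

\section{Concluding Remarks}

The single invariant \eqref{eq:inv} yields the one-bit guarantee, a smaller
additive constant, and a multiplicative guarantee. We close with two examples on
the constants of Corollary~\ref{cor}.

The factor $\ln4$ is tight for MinRatio. Fix $k\ge2$ and $m=k+1$, and for small
$\epsilon>0$ take
\[
p=(1-2k\epsilon,\epsilon,\dots,\epsilon)\in\cP_{2k+1}.
\]
The algorithm adds one of the last $k$ components to $q_1$ and uses the others to
double $q_2,\dots,q_k$, so $D(\oq\Vert p)\ge2(k-1)\epsilon$. Adding all $k$ of
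them to $q_1$ shows that
\[
OPT\le(1-k\epsilon)\log\frac{1-k\epsilon}{1-2k\epsilon}
=\frac{k\epsilon}{\ln2}+O(\epsilon^2).
\]
Letting $\epsilon\to0$ and then $k\to\infty$ brings $D(\oq\Vert p)/OPT$
arbitrarily close to $\ln4$.

The constant $\alpha$ is the best obtainable from the lower bound \eqref{eq:lb}.
If $p$ is uniform, the ratios of any aggregation are positive integers $x$, and
these satisfy $x\log x\ge2(x-1)$. Hence $OPT-\log(1/S)\ge2(1-S)+\log S$, and the
right-hand side tends to $\alpha$ as $S=m/n$ tends to $1/\ln4$. A smaller additive
guarantee, for any algorithm, therefore requires a stronger lower bound on $OPT$.

\end{document}
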